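# Secret Key Agreement and Secure Omniscience of PIN Sources When the Gains of the Linear Wiretapper Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known optimal schemes for a tree-PIN source with a linear wiretapper align the public discussion with the wiretapper's matrix, so the users must know that matrix. We ask what is possible when they know it only up to a nonzero gain on each edge. For trees, with gains fixed over time, we determine the wiretap secret key capacity and the minimum leakage rate for omniscience to within $n_{\max}$ bits, where $n_{\max}$ is the largest number of field symbols on an edge. The converse covers nonlinear interactive schemes and rests on the finite field Kakeya theorem. For an arbitrary connected graph in which every symbol has its own time-varying gain, we determine both quantities to within four bits per edge. Neither gap depends on the field size. For fixed gains on an arbitrary connected graph, we find the exact optimal key length of linear schemes when the field size exceeds the number of users. The duality between the two problems, which holds on trees for a known wiretapper, can fail by an amount that grows with the field size.

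## I. Introduction

Csiszár and Narayan [1] found the multiterminal secret key capacity for a wiretapper who sees only the public discussion. They showed that the users lose nothing by first becoming omniscient. For a pairwise independent network (PIN), the capacity is attained by packing spanning trees [2]. If the wiretapper also has side information, the capacity $C_{\mathrm W}$ is known only for special sources, such as a tree-PIN whose edges leak through independent channels [3].

Chan et al. [4] introduced the minimum leakage rate for omniscience, $R_{\mathrm L}$. Vippathalla, Chan, Kashyap and Zhou [5] determined $C_{\mathrm W}$ and $R_{\mathrm L}$ for every tree-PIN source with a linear wiretapper; see [6], [7] for extensions. In their model the two quantities add up to the entropy of the source given the side information. Moreover, a wiretapper who is independent of each single edge does not reduce the key rate at all. Both facts come from *perfect alignment*: the discussion is designed so that its span contains the wiretapper's observation.

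Such a design needs the wiretapper's coefficients. The users may well know which edges leak together without knowing these coefficients. This leads to the question of this paper: what are $C_{\mathrm W}$ and $R_{\mathrm L}$ if each edge reaches the wiretapper with an unknown nonzero gain?

Key generation from an uncertain source has been studied for two users and one-way discussion [8]. Closer to our question is the work on interference alignment in Gaussian networks. Davoodi and Jafar [10] showed that alignment collapses when the sequence of channel gains has a bounded joint density. In contrast, it can survive when the gains are fixed and drawn from a finite set [9]. Fixed gains are the harder case for us too. They carry a bounded amount of entropy while the block length grows, so a scheme might align a little with every candidate.

We rule this out on trees with the finite field Kakeya theorem of Dvir [11], in the quantitative form of Dvir, Kopparty, Saraf and Sudan [12]. Green and Ruzsa [13] gave that theorem an entropy form. A variant of their inequality shows that, up to a small loss, an unknown gain on an edge acts as if the edge were disclosed. Applying it to one edge after another bounds both $C_{\mathrm W}$ and $R_{\mathrm L}$. Graphs with cycles need other arguments. There we treat all schemes when the gains vary with time, and linear schemes when they are fixed.

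Section II sets up the model, and Section III states the results, which are proved in Section IV. Section V gives two explicit protocols, and Section VI lists what remains open. Two lemmas are proved in the Appendix.

## II. Problem formulation

Let $V$ be a set of at least two users. User $i$ holds $X_i$, which consists of $n$ i.i.d. source samples $Z_i^n$ and independent, finite-valued private randomness. The users speak in turn, and each message is a function of the sender's $X_i$ and the earlier messages. We write $F$ for the whole discussion. User $i$ then outputs a function of $(X_i,F)$.

The wiretapper sees $F$ and side information $Z_{\mathrm w}^{g,n}$. The parameter $g$ is known to the wiretapper, but the scheme may not depend on it. Logarithms are to base 2, and $I(\cdot\wedge\cdot)$ denotes mutual information.

### A. Secure Omniscience

In an omniscience scheme, all users output $Z_V^n$ with probability tending to one. The minimum leakage rate $R_{\mathrm L}$ is the infimum, over such schemes, of
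$$\limsup_{n\to\infty}\ \max_g\ \tfrac1n I(F\wedge Z_V^n\mid Z_{\mathrm w}^{g,n}).$$

### B. Secret Key Agreement

In a key agreement scheme, all users output a key $K\in\mathcal K$ with probability tending to one, and
$$\max_g\,\bigl[\log|\mathcal K|-H(K\mid F,Z_{\mathrm w}^{g,n})\bigr]\to0. \tag{1}$$
The capacity $C_{\mathrm W}$ is the supremum of $\liminf\frac1n\log|\mathcal K|$ over such schemes.

### C. PIN source with unknown wiretapper gains

Let $(V,E)$ be a connected graph without loops; parallel edges are allowed. The edges carry independent uniform row vectors $Y_e\in\mathbb F_q^{n_e}$, and $Z_i$ consists of the $Y_e$ on the edges at $i$. Put $Y_S=(Y_e)_{e\in S}$, $Y=Y_E$ and $n_{\max}=\max_e n_e$. For a known matrix $W$ with row blocks $W_e$, the wiretapper observes
$$Z_{\mathrm w}^g=\sum_{e\in E}g_eY_eW_e .$$
We consider two kinds of uncertainty.

- **Fixed gains.** Each $g_e$ lies in a known nonempty set $\Lambda\subseteq\mathbb F_q^\times$ and is the same for all $n$ samples. We write $C_{\mathrm W}^\Lambda$ and $R_{\mathrm L}^\Lambda$.
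- **Varying gains.** Sample $t$ has arbitrary gains $g_{e,t}\in\mathbb F_q^\times$. We write $C_{\mathrm W}^{\mathrm{var}}$ and $R_{\mathrm L}^{\mathrm{var}}$.

Scaling an edge preserves the law of the source. Hence the function
$$h(S):=H(Y_S\mid Z_{\mathrm w}^g),\qquad S\subseteq E,$$
does not depend on $g$. In this notation, the theorem of [5] says that for a tree and known gains,
$$C_{\mathrm W}=\min_e h(e),\qquad R_{\mathrm L}=h(E)-C_{\mathrm W}. \tag{2}$$

### D. Motivating example

Take a path with three edges $a,b,c$, each carrying one symbol, and let $Z_{\mathrm w}^g=g_aY_a+g_bY_b+g_cY_c$. With known gains, (2) gives $C_{\mathrm W}=R_{\mathrm L}=\log q$.

With unknown gains, the users can take three samples and discard a different edge in each. The six remaining symbols are independent of the wiretapper for every $g$, and they yield two key symbols. This scheme aligns nothing, and it is far from omniscience. Theorem 1 below shows that, for $\Lambda=\mathbb F_q^\times$,
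$$\tfrac23\log q\le C_{\mathrm W}^\Lambda\le\tfrac23\log q+\tfrac13,\qquad 2\log q-1\le R_{\mathrm L}^\Lambda\le2\log q .$$
So discarding is optimal to within a third of a bit. Omniscience, on the other hand, gives away all but at most one of the $h(E)=2\log q$ bits that the wiretapper lacks. The duality in (2) fails by at least $\frac23\log q-1$ bits.

## III. Main results

We measure the users' knowledge of a fixed gain by
$$\theta:=\frac{\log\bigl(1+(q-1)/|\Lambda|\bigr)}{\log q}\in(0,1].$$
A known gain has $\theta=1$. A completely unknown gain has $\theta=1/\log q$.

**Theorem 1.** *For a tree with fixed gains in $\Lambda$,*
$$\min_{\emptyset\ne S\subseteq E}\frac{h(S)}{|S|}\ \le\ C_{\mathrm W}^\Lambda\ \le\ \min_{\emptyset\ne S\subseteq E}\frac{(1-\theta)h(S)+\theta\sum_{e\in S}h(e)}{|S|}, \tag{3}$$
$$\max_{e}\bigl[(1-\theta)h(E\setminus e)+\theta\,(h(E)-h(e))\bigr]\ \le\ R_{\mathrm L}^\Lambda\ \le\ \max_e h(E\setminus e). \tag{4}$$
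*In each line the bounds differ by at most $n_{\max}\theta\log q$, which is $n_{\max}$ bits for $\Lambda=\mathbb F_q^\times$.*

At $\theta=1$ the converse bounds are the exact values (2). Section V gives sources for which the converse in (4) is exact at $\theta=1/r$, for every positive integer $r$.

The proof uses the following inequality. It is a conditional version of the entropy Kakeya inequality [13, Theorem 1.3], with an additive loss and an arbitrary set of slopes.

**Lemma 1.** *Let $B,D$ be random vectors in $\mathbb F_q^N$, and let $U$ be any finite random variable. Then*
$$\max_{\lambda\in\Lambda}H(B+\lambda D\mid U)\ \ge\ H(D\mid U)-N\theta\log q .$$

To apply it, let $\mathcal W_S$ be the space of vectors in the column span of $W$ that are supported on the edges in $S$. Let $G_S$ be the product of $(g_eY_e)_{e\in E}$ with a basis of $\mathcal W_S$. This is the maximal common function of $Y_S$ and $Z_{\mathrm w}^g$. It involves only the gains on $S$, and
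$$H(Y_S\mid G_S)=\Bigl(\sum_{e\in S}n_e-\dim\mathcal W_S\Bigr)\log q=h(S). \tag{5}$$

**Lemma 2.** *Let $e\in S\subseteq E$ and $T=S\setminus e$, and fix the gains on $T$. For every discussion $F$ there is a gain $g_e\in\Lambda$ such that*
$$I(F\wedge Y_S^n\mid G_S^n)\ \ge\ I(F,Y_e^n\wedge Y_T^n\mid G_T^n)-n\theta\,[h(e)+h(T)-h(S)].$$

We now turn to general graphs. Below, $\mathcal P$ ranges over the partitions of $V$ into at least two blocks, and $E(\mathcal P)$ is the set of edges between different blocks. Define
$$C^*:=\min_{\mathcal P}\frac{h(E(\mathcal P))}{|\mathcal P|-1}.$$
For a probability distribution $\mu$ on the subsets of $E$, put
$$\sigma(\mu):=\min_{\mathcal P}\frac{\sum_S\mu(S)\,|S\cap E(\mathcal P)|}{|\mathcal P|-1}\log q,\qquad w(\mu):=\sum_S\mu(S)\,w(S).$$
Here $w(S):=H(Z_{\mathrm w}^g\mid Y_{E\setminus S})$ is $\log q$ times the rank of the rows of $W$ that belong to $S$. Finally, let
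$$R^*:=h(E)-\max_\mu\,[\sigma(\mu)-w(\mu)].$$

**Theorem 2.** *For a connected graph with $n_e=1$ for all $e$ and varying gains,*
$$C^*\le C_{\mathrm W}^{\mathrm{var}}\le C^*+4|E|,\qquad R^*-3|E|\le R_{\mathrm L}^{\mathrm{var}}\le R^*.$$

Since parallel edges are allowed, the condition $n_e=1$ only says that each symbol has its own gain.

Call a key agreement scheme *linear* if the private randomness consists of uniform symbols of $\mathbb F_q$ and all messages and outputs are $\mathbb F_q$-linear. We require its key to be perfect: recovered without error, uniform on some $\mathbb F_q^r$, and independent of $(F,Z_{\mathrm w}^{g,n})$ for every $g$.

**Theorem 3.** *Consider a connected graph with fixed gains in $\Lambda=\mathbb F_q^\times$, where $q>|V|$. For every $n$, the longest key of a linear scheme has exactly $\lfloor nC^*/\log q\rfloor$ symbols.*

## IV. Proofs

In this section $Y_S$, $G_S$ and $Z_{\mathrm w}^g$ denote blocks of $n$ samples. For an omniscience scheme we set $K=Y$.

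Let $\epsilon$ be an upper bound on every $H(K\mid X_i,F)$ and, for a key agreement scheme, on the left side of (1). By Fano's inequality we can take $\epsilon=O(1)+o(\log|\mathcal K|)$. Fixed multiples of $\epsilon$ therefore do not affect the rate bounds below.

We need the partition bound of [1] in a form where the disclosed symbols may be chosen after the protocol has run.

**Lemma 3.** *Let $\Sigma$ be a random set of symbol positions of $Y$, with an arbitrary joint distribution with $(X_V,K)$. Let $J$ consist of $\Sigma$ and the symbols of $Y$ outside $\Sigma$. Let $\mathcal P$ have $k$ blocks, put $S=E(\mathcal P)$, and let $\Sigma_S$ be the part of $\Sigma$ on the edges in $S$. Then*
$$(k-1)H(K\mid F,J)+H(Y_S\mid F,J,K)\ \le\ \mathbb E|\Sigma_S|\log q+H(\Sigma)+k\epsilon .$$

The achievability proofs use the following step from [2]. Suppose that each edge of a spanning tree has a symbol known to both its ends. To *propagate* these symbols, each user announces the differences between those it holds. Every user then knows all of them. If the symbols are independent and uniform, any one of them is independent of the announcements.

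### A. Proof of Lemma 2

Choose a basis of a complement of $\mathcal W_T\oplus\mathcal W_e$ in $\mathcal W_S$. By (5), its size $d$ satisfies
$$d\log q=h(e)+h(T)-h(S).$$
Write the basis as the columns of a matrix, and let $P$ and $Q$ be its row blocks on $e$ and on $T$. Put
$$D=Y_eP,\qquad B=(g_fY_f)_{f\in T}\,Q,\qquad U=(G_T,G_e).$$
Here $G_e$ is formed with gain 1; any other gain only rescales it. For each $g_e$, the variable $G_S$ is equivalent to $(U,B+g_eD)$, and $H(B+g_eD\mid U)=nd\log q$.

The columns of $P$ are independent modulo $\mathcal W_e$. Indeed, if $(Pc,0)\in\mathcal W_e$, then $(0,Qc)\in\mathcal W_T$. So $(Pc,Qc)\in\mathcal W_T\oplus\mathcal W_e$, which forces $c=0$. Hence also $H(D\mid U)=nd\log q$.

Apply Lemma 1 with $N=nd$, conditioning on $(U,F)$. For some $g_e\in\Lambda$,
$$\begin{aligned}
I(F\wedge G_S)&=I(F\wedge U)+nd\log q-H(B+g_eD\mid U,F)\\
&\le I(F\wedge U,D)+nd\theta\log q\\
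&\le I(F\wedge G_T,Y_e)+nd\theta\log q .
\end{aligned}$$
Subtracting from $I(F\wedge Y_S)$ gives
$$I(F\wedge Y_S\mid G_S)\ge I(F\wedge Y_T\mid G_T,Y_e)-nd\theta\log q .$$
Since $Y_e$ is independent of $Y_T$, the mutual information on the right equals $I(F,Y_e\wedge Y_T\mid G_T)$. ∎

### B. Proof of Theorem 1

*Converse part.* Fix an edge $e$. Apply Lemma 3 to the two components of the tree without $e$, with $\Sigma$ the deterministic set of all positions not on $e$. This gives
$$H(K\mid F,Y_e)\le2\epsilon. \tag{6}$$

Consider first an omniscience scheme. Apply Lemma 2 with $S=E$ and arbitrary gains in $\Lambda$ on $T=E\setminus e$. By (5) and (6),
$$I(F,Y_e\wedge Y_T\mid G_T)\ge nh(E\setminus e)-2\epsilon .$$
As $G_E$ is equivalent to $Z_{\mathrm w}^g$, the lower bound in (4) follows.

Now consider a key agreement scheme. Let $S=\{e_1,\dots,e_k\}$ and $S_j=\{e_1,\dots,e_j\}$. Choose $g_{e_1},\dots,g_{e_k}$ in this order, the $j$th by Lemma 2 applied to $e_j\in S_j$. Choose the other gains arbitrarily in $\Lambda$. Define
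$$\phi_j:=I(F,K\wedge Y_{S_j}\mid G_{S_j}),\qquad\phi_0=0 .$$
The value $\phi_j$ depends only on the first $j$ gains, so later choices do not change it.

The wiretapper knows $G_{S_j}$. Hence (1) and (6) give
$$I(K\wedge Y_{S_j}\mid F,G_{S_j})\ge\log|\mathcal K|-3\epsilon .$$
By (6) again,
$$I(F,Y_{e_j}\wedge Y_{S_{j-1}}\mid G_{S_{j-1}})\ge\phi_{j-1}-2\epsilon .$$
The chain rule and Lemma 2 now yield
$$\phi_j\ge\phi_{j-1}+\log|\mathcal K|-n\theta\,[h(e_j)+h(S_{j-1})-h(S_j)]-5\epsilon .$$
Sum over $j$ and use $\phi_k\le nh(S)$ to obtain
$$k\log|\mathcal K|\le nh(S)+n\theta\Bigl[\sum_{e\in S}h(e)-h(S)\Bigr]+5k\epsilon .$$
This is the upper bound in (3).

*Achievability part for the key.* We construct a linear scheme with $r=\lfloor nC^*/\log q\rfloor$ key symbols. It works on every connected graph, even against varying gains. On a tree, $|E(\mathcal P)|\ge|\mathcal P|-1$, so $C^*\ge\min_S h(S)/|S|$, and the lower bound in (3) will follow.

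Let $\Omega$ consist of $r$ copies of the set of symbol positions of $Y$. Define two matroids on $\Omega$.

1. A set is independent in the first if, within each copy, its symbols lie on distinct edges that form a forest.
2. A set is independent in the second if its symbols, counted with repetition, are jointly uniform given $Z_{\mathrm w}^g$.

The second is a linear matroid. It does not depend on the gains, because scaling coordinates does not change the supports of the linear forms known to the wiretapper.

By Edmonds' theorem [15], the largest common independent set has size $\min_{A\subseteq\Omega}[r_1(A)+r_2(\Omega\setminus A)]$, where $r_1,r_2$ are the rank functions. Given $A$, let $\mathcal P_i$ be the partition of $V$ into the components formed by the $i$th copy in $A$; here a single block is allowed. Then $r_1(A)=\sum_i(|V|-|\mathcal P_i|)$.

Let $\mathcal P_j$ have the most blocks. The set $\Omega\setminus A$ contains a copy of every symbol on $E(\mathcal P_j)$, so
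$$r_2(\Omega\setminus A)\ge\frac{n\,h(E(\mathcal P_j))}{\log q}\ge r(|\mathcal P_j|-1)\ge\sum_i(|\mathcal P_i|-1).$$
There is thus a common independent set of size $r(|V|-1)$. It consists of $r$ spanning trees whose symbols are jointly uniform given $Z_{\mathrm w}^g$. The users propagate each tree and keep one symbol from each as the key.

*Achievability part for omniscience.* Take $n=1$. The left nullspace of $W_e$ has dimension $[h(E)-h(E\setminus e)]/\log q$. Let $s$ be the smallest of these dimensions. After a change of basis on each edge, the first $s$ rows of every $W_e$ are zero.

For each $j\le s$, the users propagate the $j$th symbols of the edges. They announce all other symbols. This achieves omniscience with $H(Y\mid F)=s\log q$, and $F$ determines $Z_{\mathrm w}^g$ for every $g$. The leakage is therefore $h(E)-s\log q=\max_eh(E\setminus e)$.

The claim about the gaps follows from $0\le h(S)\le h(E)$ and $h(e)\le n_{\max}\log q$. ∎

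### C. Proof of Theorem 2

*Converse part.* Let the gains $g=(g_{e,t})$ be i.i.d. uniform and independent of $(X_V,K)$. Given $(g,Z_{\mathrm w}^g,F)$, draw $Y'$ from the conditional law of $Y$, independently of everything else. Then $(g,F,Y')$ has the same law as $(g,F,Y)$, and $Y'$ produces the same side information as $Y$. Hence
$$I(g\wedge F,Y')=0,\qquad H(K\mid F,Y',g)=H(K\mid F,Z_{\mathrm w}^g,g). \tag{7}$$

Let $\Sigma\subseteq E\times[n]$ be the support of $Y-Y'$, and let $J$ be as in Lemma 3. Put $L=n|E|$. Then $H(\Sigma)\le L$, and $J$ is a function of $(\Sigma,Y')$. So for any random variables $A,A'$,
$$H(A\mid A',J)\ge H(A\mid A',Y')-L. \tag{8}$$

As in the aligned image sets argument [10], we count the gains under which two source realizations collide. At every time $t$, the vector
$$v_t:=\bigl(g_{e,t}(Y_{e,t}-Y'_{e,t})\bigr)_{e\in E}$$
lies in the left nullspace $\mathcal A$ of $W$. For fixed $Y-Y'$, uniform gains would make $v_t$ uniform over the vectors with its support. We use the fact that if a variable $U$ confines the uniform $g$ to a fraction $p(U)$ of its range, then $I(g\wedge U)\ge\mathbb E\log(1/p(U))$.

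*1) Secret key agreement.* Fix $\mathcal P$ with $k$ blocks, and let $S=E(\mathcal P)$. The projection of $\mathcal A$ to $S$ has $2^{h(S)}$ elements. So $(Y_S,Y')$ confines $g$ to a fraction at most $2^{nh(S)}(q-1)^{-|\Sigma_S|}$. Since $\log(q-1)\ge\log q-1$,
$$I(g\wedge Y_S,Y')\ge\mathbb E|\Sigma_S|\log q-nh(S)-L .$$
By (1) and (7), $I(g\wedge F,K,Y')\le\epsilon$. Using (8),
$$\begin{aligned}
H(Y_S\mid F,J,K)&\ge I(g\wedge Y_S\mid F,K,Y')-L\\
&\ge\mathbb E|\Sigma_S|\log q-nh(S)-2L-\epsilon .
\end{aligned}$$
Also, (1), (7) and (8) give $H(K\mid F,J)\ge\log|\mathcal K|-L-\epsilon$. Insert both bounds in Lemma 3. The terms in $\mathbb E|\Sigma_S|$ cancel, leaving
$$(k-1)(\log|\mathcal K|-L)\le nh(S)+3L+2k\epsilon .$$
Thus $C_{\mathrm W}^{\mathrm{var}}\le C^*+4|E|$.

*2) Secure omniscience.* Let $\mu$ be the law of $\{e:(e,t)\in\Sigma\}$ for a uniformly chosen $t$. Of the $(q-1)^{|S|}$ vectors with support $S$, at most $q^{|S|}2^{-w(S)}$ lie in $\mathcal A$. Therefore $I(g\wedge Y,Y')\ge nw(\mu)-L$.

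Lemma 3, applied with $K=Y$ to the partition that attains $\sigma(\mu)$, gives $H(Y\mid F,J)\le n\sigma(\mu)+L+2\epsilon$. By (7) and (8),
$$\begin{aligned}
H(Y\mid F,Z_{\mathrm w}^g,g)&=H(Y\mid F,Y')-I(g\wedge Y,F,Y')\\
&\le n[\sigma(\mu)-w(\mu)]+3L+2\epsilon .
\end{aligned}$$
The leakage averaged over $g$ is $nh(E)$ minus the left side. Hence $R_{\mathrm L}^{\mathrm{var}}\ge R^*-3|E|$.

*Achievability part.* The key rate $C^*$ was attained in Section IV-B. For omniscience, choose sets $S_1,\dots,S_n\subseteq E$ whose empirical distribution $\mu_n$ tends to an optimal $\mu$. Form a multigraph with one edge for each position $(e,t)$ with $e\in S_t$.

By the theorem of Tutte and Nash-Williams [16], a multigraph has $r$ edge-disjoint spanning trees if every partition $\mathcal P$ is crossed by at least $r(|\mathcal P|-1)$ edges. Ours thus has $\lfloor n\sigma(\mu_n)/\log q\rfloor$ such trees. The users propagate these trees and announce all other symbols.

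Then $H(Y\mid F)\ge n\sigma(\mu_n)-\log q$, and $H(Z_{\mathrm w}^g\mid F)\le nw(\mu_n)$ for every $g$. The leakage equals $nh(E)-H(Y\mid F)+H(Z_{\mathrm w}^g\mid F)$, which is at most $nR^*+o(n)$. ∎

### D. Proof of Theorem 3

Achievability was shown in Section IV-B. For the converse, take a linear scheme with a key in $\mathbb F_q^r$. Let $f_i(x_i)$ and $\kappa_i(x_i)$ be the messages and the output of user $i$ when all earlier messages are set to zero. For a realization $x$ of $X_V$, we have $F=0$ exactly when $f_i(x_i)=0$ for all $i$.

Fix $\mathcal P$, let $S=E(\mathcal P)$, and orient the edges of $S$. Let $\mathcal A_S$ be the projection to $S$ of the left nullspace of $W$.

We consider tuples $x=(x_i)_{i\in V}$ in which the two ends of an edge in $S$ may hold different values, while the ends of every other edge agree. Let $\delta(x)$ list the differences, head minus tail, on the edges of $S$. Define the vector space
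$$\mathcal N=\{x:\ f_i(x_i)=0\text{ for all }i,\ \ \delta(x)\in\mathcal A_S^{\,n}\}.$$
Let $\kappa(x)$ be the class of $(\kappa_i(x_i))_{i\in V}$ modulo constant tuples. If $x\in\mathcal N$ and $\delta(x)=0$, then $x$ is a true realization with $F=0$, so $\kappa(x)=0$. Consequently,
$$\dim\kappa(\mathcal N)\le\dim\delta(\mathcal N)\le nh(S)/\log q. \tag{9}$$

Let $\tau:V\to\mathbb F_q$ be constant on each block, with different values on different blocks. For $e\in S$ with head $i$ and tail $j$, put $g_e=\tau(i)-\tau(j)\ne0$. Put $g_e=1$ elsewhere.

By perfect secrecy for these gains, every $c\in\mathbb F_q^r$ is the key of some realization $x$ with $F=0$ and $Z_{\mathrm w}^g=0$. Let $y_e$ be its edge values, and set $x'_i=\tau(i)x_i$. Then $\delta(x')=(g_ey_e)_{e\in S}\in\mathcal A_S^{\,n}$. So $x'\in\mathcal N$, and $\kappa(x')$ is the class of $(\tau(i)c)_{i\in V}$.

Since $q>|\mathcal P|$, the value of $\tau$ on any one block can be changed to an unused value. Hence the admissible $\tau$ span all functions that are constant on blocks. This gives $\dim\kappa(\mathcal N)\ge(|\mathcal P|-1)r$, and (9) yields $r\le nC^*/\log q$. ∎

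## V. Explicit protocols in the case $n_e=1$ for all $e\in E$

Following [5], call $W$ *irreducible* if the wiretapper is independent of each single edge. For $n_e=1$, this means that the column span of $W$ contains no unit vector. A known irreducible wiretapper leaves the key rate of a tree at $\log q$. The next result treats users who know only that $W$ is irreducible and has at most $r$ columns.

**Proposition 1.** *Consider a tree with all $n_e=1$, and let $1\le r<|E|\le q$. The supremum of the key rates that one scheme achieves against all irreducible $W$ with at most $r$ columns lies between $\frac{\log q}{r+1}$ and $\frac{\log q+r}{r+1}$.*

*Proof.* For the upper bound, take a set $S$ of $r+1$ edges, and let the wiretapper see the differences between their symbols. This wiretapper is irreducible for all nonzero gains, and $h(S)=h(e)=\log q$ for $e\in S$. Apply (3) with $\Lambda=\mathbb F_q^\times$.

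For the lower bound, take $r+1$ samples and distinct $\alpha_e\in\mathbb F_q$. The users propagate the symbols $M_e=\sum_{t=0}^r\alpha_e^tY_{e,t}$. It suffices to show that these are jointly uniform given the side information.

If not, the wiretapper knows $\sum_ec_eM_e$ for some $c\ne0$. Then the vectors $(c_e\alpha_e^t)_{e\in E}$, $0\le t\le r$, all lie in the column span of $W$. By the Vandermonde determinant, they span a space of dimension $\min\{r+1,|\operatorname{supp}c|\}$. This dimension is at most $r$, so they span all vectors supported on $\operatorname{supp}c$. These include a unit vector, which contradicts irreducibility. ∎

The second protocol shows that the constant $\theta$ in Lemma 1 and in (4) cannot be lowered in general. For $q_0=2$, it is a version of the standard quadratic construction of small Kakeya sets.

**Proposition 2.** *Let $q=q_0^r$, and let $\Lambda$ be the group of $(q_0-1)$th powers in $\mathbb F_q^\times$. For the path with two one-symbol edges and $Z_{\mathrm w}^g=g_aY_a+g_bY_b$,*
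$$R_{\mathrm L}^\Lambda=\log q-\log q_0 .$$

*Proof.* Here $|\Lambda|=(q-1)/(q_0-1)$, so $\theta=1/r$, and (4) gives the lower bound.

For achievability, the middle user announces $F=Y_b+Y_a^{q_0}$. Since $x\mapsto x^{q_0}$ is a bijection, all users become omniscient. The wiretapper's view is equivalent to $F$, which is independent of $Y_a$, together with $g_aY_a-g_bY_a^{q_0}$. The latter is an additive function of $Y_a$. Its kernel has exactly $q_0$ elements, because $g_a/g_b\in\Lambda$. So $H(Y\mid F,Z_{\mathrm w}^g)=\log q_0$ for all gains in $\Lambda$, while $h(E)=\log q$. ∎

## VI. Conclusion and Future direction

On a tree over a large field, almost all of the benefit of perfect alignment depends on knowing the wiretapper's gains. Without that knowledge, it is nearly optimal to select symbols that are independent of the wiretapper and propagate them. The same holds on every connected graph when each symbol has its own varying gain.

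Theorems 1 and 2 leave additive gaps, which matter for small fields, and we have not determined the exact capacities in general. For fixed gains on graphs with cycles, our converse covers only linear schemes. We do not know whether nonlinear schemes there can exceed $C^*$ by an amount that grows with $q$.

## Appendix

### A. Proof of Lemma 1

Step 1 adapts the method of multiplicities of [12]. Steps 2 and 3 follow the use of random translates and types in [13]. Let $k=|\Lambda|$ and $\beta=1+(q-1)/k=q^\theta$, and assume $N\ge1$.

We use three facts about Hasse derivatives and multiplicities [12, Lemma 5, Corollary 7 and Lemma 8].

- A derivative of order $j$ lowers the multiplicity of a zero by at most $j$.
- Restriction to a line does not lower multiplicities.
- For a nonzero polynomial of degree $\Delta$ in $N$ variables, the multiplicities at the points of $\mathbb F_q^N$ sum to at most $\Delta q^{N-1}$.

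Say that sets $A_\lambda\subseteq\mathbb F_q^N$, $\lambda\in\Lambda$, *cover the direction* $d\in\mathbb F_q^N$ if there is a $b$ with $b+\lambda d\in A_\lambda$ for all $\lambda\in\Lambda$.

*Step 1: if all directions are covered, then $\sum_\lambda|A_\lambda|\ge(q/\beta)^N$.*

Suppose not, and let $A=\{(\lambda,z):z\in A_\lambda\}\subseteq\mathbb F_q^{N+1}$. Since $\beta\le q$, we have $|A|<(q/\beta)^{N+1}$. For a large multiple $\ell$ of $k$ and the integer $m=\beta\ell$, it follows that
$$|A|\binom{m+N}{N+1}<\binom{\ell q+N}{N+1}.$$
By counting linear conditions, some nonzero polynomial $p(t,z)$ of degree $\Delta<\ell q$ vanishes with multiplicity at least $m$ on $A$. Let $p_\Delta$ be its homogeneous part of degree $\Delta$.

Fix a direction $d$, its offset $b$, and a Hasse derivative $\partial$ in the $z$ variables of order $j<\ell$. The polynomial $(\partial p)(t,b+td)$ in $t$ has degree at most $\Delta-j$. Its zeros in $\Lambda$ have total multiplicity at least
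$$k(m-j)=\ell q-j+(k-1)(\ell-j)>\Delta-j .$$
It is therefore the zero polynomial. Its coefficient of $t^{\Delta-j}$ is $(\partial p_\Delta)(1,d)$, which must vanish.

Thus $p_\Delta(1,z)$ has multiplicity at least $\ell$ at every point of $\mathbb F_q^N$. It is nonzero and has degree less than $\ell q$, which contradicts the third fact.

*Step 2: if a nonempty set $\mathcal D$ of directions is covered, then*
$$\max_\lambda|A_\lambda|\ge\frac{|\mathcal D|\,\beta^{-N}}{k\,(1+N\ln q)}. \tag{10}$$

Take $M=\lfloor q^NN\ln q/|\mathcal D|\rfloor+1$ independent uniform translates of $\mathcal D$. The expected number of points that they miss is at most $q^N\exp(-M|\mathcal D|/q^N)<1$. So some translates $\mathcal D+a_1,\dots,\mathcal D+a_M$ have union $\mathbb F_q^N$.

The sets $\bigcup_i(A_\lambda+\lambda a_i)$ then cover all directions. Step 1 gives $kM\max_\lambda|A_\lambda|\ge(q/\beta)^N$. Since $M\le q^N(1+N\ln q)/|\mathcal D|$, (10) follows.

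*Step 3: passage to entropy.*

Take joint types of length $r$ that converge to the law of $(U,B,D)$ as $r\to\infty$. For each $r$, fix a sequence $\mathbf u$ of the marginal type. Consider all pairs $(\mathbf b,\mathbf d)$ that have the given joint type with $\mathbf u$. Let $\mathcal D$ be the set of their $\mathbf d$, and let $A_\lambda$ be the set of their $\mathbf b+\lambda\mathbf d$.

These subsets of $\mathbb F_q^{rN}$ are conditional type classes given $\mathbf u$, so
$$\log|\mathcal D|=rH(D\mid U)+o(r),\qquad\log|A_\lambda|=rH(B+\lambda D\mid U)+o(r).$$
The sets $A_\lambda$ cover every direction in $\mathcal D$. Apply (10) in dimension $rN$, take logarithms, divide by $r$, and let $r\to\infty$. ∎

### B. Proof of Lemma 3

As in [14], we compare the source with one that is conditionally independent across the blocks. Let $P$ be the true law of $(J,(X_B)_{B\in\mathcal P})$.

Define a law $Q$ as follows. Draw $\Sigma$ from its true marginal, and draw the symbols outside $\Sigma$ uniformly. Each block then independently draws its private randomness, and its own uniform values for the symbols in $\Sigma$ that it observes. A symbol in $\Sigma_S$ is thus drawn twice.

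On the support of $P$, the likelihood ratio $P/Q$ equals $q^{|\Sigma_S|}P(\Sigma\mid X_V)/P(\Sigma)$. Hence
$$D(P\|Q)\le\mathbb E|\Sigma_S|\log q+H(\Sigma).$$

Run the protocol under both laws. The inputs that produce a given transcript form a product set. So under $Q$ the variables $X_B$ are independent given $(F,J)$. The product law closest in divergence to a joint law is the product of its marginals. The chain rule for divergence therefore gives
$$D(P\|Q)\ge\sum_{B\in\mathcal P}H(X_B\mid F,J)-H(X_V\mid F,J),$$
with all entropies taken under $P$.

Since $H(K\mid X_B,F)\le\epsilon$, the right side is at least
$$(k-1)H(K\mid F,J)-k\epsilon+\Bigl[\sum_{B}H(X_B\mid F,J,K)-H(X_V\mid F,J,K)\Bigr].$$
Order the blocks as $B_1,\dots,B_k$. The bracket equals
$$\sum_{i=2}^kI(X_{B_i}\wedge X_{B_1},\dots,X_{B_{i-1}}\mid F,J,K).$$
Let $S_i$ be the set of edges between $B_i$ and the earlier blocks. Both arguments of the $i$th term determine $Y_{S_i}$, so that term is at least $H(Y_{S_i}\mid F,J,K)$. The sets $S_i$ partition $S$, so the bracket is at least $H(Y_S\mid F,J,K)$. ∎
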